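\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\RR{\mathbb{R}}
\def\L{\mathcal{L}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}
\def\mi{\mathfrak{m}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
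\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\wsup}{WSup}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}

\title{Necessary and Sufficient Conditions for Representations of Epigraphs of Conjugate Mappings and Stable Strong Duality in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the convex vector problem
\[
({\rm VP})\qquad \winf\{F(x): x\in C,\ G(x)\in -S\},
\]
with feasible set $A$, Dinh and Long obtained three representations of $\epi(F+I_A)^*$ under Slater and continuity conditions. They are equivalent to stable strong duality for one Lagrange and two Fenchel-Lagrange dual problems. We replace these sufficient conditions by necessary and sufficient ones that involve only scalar problems. In finite dimensions, for every solid ordering cone, a representation holds exactly when scalar strong duality holds for the relative interior supporting weights of the linear perturbations of (VP). If the extreme rays of the dual cone are exposed, it is necessary and sufficient to test the supporting extreme weights; for $\RR^m_+$ these are individual objectives. This second criterion also applies when the objective space is infinite-dimensional, or when the decision space is and $F$ is continuous at a feasible point. In finite dimensions it fails for every other cone. For a compact feasible set in $\RR^n$ and continuous objectives, the validity of a representation does not depend on the objective at all. An example shows that all three vector duality statements can hold while a weighted sum has an infinite duality gap.
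\end{abstract}

\noindent\textbf{AMS classification:} 49N15; 90C25; 90C29; 90C46; 90C48.

\noindent\textbf{Keywords:} Epigraphs of conjugate mappings; qualification conditions; supporting weights; stable vector Farkas lemmas; Lagrange and Fenchel-Lagrange duality.

\section{Introduction}

This paper deals with the vector optimization problem
\[
({\rm VP})\qquad \winf\{F(x): x\in C,\ G(x)\in -S\}.
\]
Here $X,Y,Z$ are real locally convex Hausdorff spaces, $K\subsetneq Y$ and $S\subset Z$ are closed convex cones, and $\inte K\ne\emptyset$. The mapping $F\colon X\to Y\cup\{+\infty_Y\}$ is proper and $K$-convex, $G\colon X\to Z\cup\{+\infty_Z\}$ is proper and $S$-convex, and $C\subset X$ is convex. We put $A:=C\cap G^{-1}(-S)$ and suppose that $A_0:=A\cap\dom F$ is nonempty. These assumptions are in force throughout.

A scalar problem $\inf_{x\in A}f(x)$ has the Lagrange and Fenchel-Lagrange duals
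\begin{align*}
({\rm D}_1)\quad&\sup_{\lambda\in S^+}\ \inf_{x\in C}(f+\lambda G)(x),\\
({\rm D}_2)\quad&\sup_{x^*\in X^*,\ \lambda\in S^+}[-f^*(x^*)-(i_C+\lambda G)^*(-x^*)],\\
({\rm D}_3)\quad&\sup_{x^*,u^*\in X^*,\ \lambda\in S^+}[-f^*(x^*)-i_C^*(u^*)-(\lambda G)^*(-x^*-u^*)].
\end{align*}
Dinh and Long \cite{DL} constructed vector counterparts $({\rm VD}_i)$ of these problems, together with sets $\A_i\subset\L(X,Y)\times Y$. They showed that the representation
\[
({\bf a}_i)\qquad \epi(F+I_A)^*=\A_i
\]
is equivalent to a stable vector Farkas lemma, and also to stable strong duality for (VP)--$({\rm VD}_i)$. Their main result \cite[Theorem 4.1]{DL} is that $({\bf a}_i)$ follows from the first $i$ of the conditions
\begin{itemize}
\item[$(C_1)$] $G(x)\in-\inte S$ for some $x\in C\cap\dom F$;
\item[$(C_2)$] $F$ is continuous at some point of $C\cap\dom G$;
\item[$(C_3)$] $G$ is continuous at some point of $C$.
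\end{itemize}

More general sufficient conditions, mostly of interior-point type, were given in \cite{DLpert}. For Lagrange duality there are also criteria in terms of closedness and sectional convexity of subsets of $\L(X,Y)\times Y$ \cite{DGLL,DGLM,DLsect}. These are conditions on the vector qualifying sets themselves. The scalar case is much better understood (see \cite{Bot,BGWa,BGWb,FLN}), and a standard way to use it is to impose a scalar regularity condition on \emph{every} weighted sum of the objectives (see \cite{BGW,GP} for other vector duals). In the lattice approach to set optimization, strong duality is even equivalent to strong duality for all meaningful scalarizations \cite{HL}. For the duals $({\rm VD}_i)$ this equivalence is false, as Example \ref{ex:gap} shows.

Our aim is to determine which scalar problems decide $({\bf a}_i)$. Only weights that support the weak infimum of a linear perturbation of (VP) matter, and not all of them have to be tested. For each $i=1,2,3$ we prove the following.
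\begin{itemize}
\item If $X$ and $Y$ are finite-dimensional, $({\bf a}_i)$ is equivalent to scalar strong duality for the weights in the relative interiors of the sets of supporting weights. No further assumption on the data is needed (Theorem \ref{thm:main}(c)).
\item If the extreme rays of $K^+$ are exposed, $({\bf a}_i)$ is equivalent to scalar strong duality for the supporting \emph{extreme} weights. This holds when $A_0$ is finite-dimensional, and also when $Y$ is finite-dimensional and $F$ is continuous at a feasible point (Theorem \ref{thm:main}(b)). Among finite-dimensional cones the exposedness assumption cannot be weakened (Proposition \ref{prop:sharp}).
\item For arbitrary $Y$ and $K$, continuous $F$ and weakly compact $A$, $({\bf a}_i)$ is equivalent to a condition on the constraints alone, provided that $\dim X<\infty$ or $F$ is G\^ateaux differentiable (Theorem \ref{thm:bcq}).
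\end{itemize}
Outside these settings we obtain a sufficient condition and a necessary one, but no equivalence. The sufficient condition holds in the full generality of \cite{DL} and is strictly weaker than the hypotheses used there.

Section 2 fixes the notation and describes the sets $\A_i$ by affine minorants. Section 3 introduces supporting weights and states the basic lemmas. The representation theorems are proved in Section 4 and applied to Farkas lemmas and duality in Section 5. Section 6 contains the examples. The proofs of the basic lemmas are in the appendices.

\section{Preliminaries, Notation and First Results}

Dual spaces carry the weak$^*$ topology, and $K^+$, $S^+$ are the positive dual cones. The space of continuous linear mappings from $X$ to $Y$ is $\L(X,Y)$, and $\L_+(S,K):=\{T\in\L(Z,Y):T(S)\subset K\}$. Compositions with functionals are written $\mu F$, $\lambda G$. A composition is infinite wherever the inner mapping is, even for $\lambda=0$ or $T=0$. The scalar and the $Y$-valued indicators of a set $M$ are $i_M$ and $I_M$. Continuity at a point includes finiteness near that point.

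\medskip
\textit{Weights and Weak Infima.} Fix $k_0\in\inte K$ and put
\[
B:=\{\mu\in K^+:\mu(k_0)=1\},\qquad \varphi(y):=\max_{\mu\in B}\mu(y).
\]
The set $B$ of \emph{weights} is a compact convex base of $K^+$. The function $\varphi$ is the Gerstewitz functional. It is continuous, sublinear and $K$-increasing, and
\[
\varphi(y+tk_0)=\varphi(y)+t,\qquad -\inte K=\{\varphi<0\},\qquad -K=\{\varphi\le0\}.
\]
We write $\ext B$ for the set of extreme points of $B$. A weight $\mu$ is \emph{exposed} if $\{\nu\in B:\nu(k)=0\}=\{\mu\}$ for some $k\in K$. The exposed weights form a subset $\exp B$ of $\ext B$.

Let $\emptyset\ne M\subset Y$. If $M+\inte K=Y$ then $\winf M=\{-\infty_Y\}$. Otherwise $\winf M=\cl(M+\inte K)\setminus(M+\inte K)$. Also $\wsup M=-\winf(-M)$ (see \cite{BGW,DL,Tanino}). Hence, for $y\in Y$,
\begin{equation}\label{eq:winf}
y\in\winf M\iff\inf_{v\in M}\varphi(v-y)=0.
\end{equation}

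\textit{Conjugate Mappings and the Sets $\A_i$.} The conjugate of $F$ is $F^*(L):=\wsup(L-F)(\dom F)$, and $\epi F^*:=\{(L,y)\in\L(X,Y)\times Y:y\in F^*(L)+K\}$. By \cite[Theorem 3.1]{DGLM},
\begin{equation}\label{eq:epi}
(L,y)\in\epi(F+I_A)^*\iff y\notin(L-F)(A_0)-\inte K.
\end{equation}
For $T\in\L_+(S,K)$ let $(F_1,\dots,F_i)$ stand for
\[
(F+I_C+T\circ G)\ \text{ if }i=1,\qquad (F,\ I_C+T\circ G)\ \text{ if }i=2,\qquad (F,\ I_C,\ T\circ G)\ \text{ if }i=3.
\]
In \cite{DL} the set $\A_i$ is built from the $\boxplus$-sums of the extended epigraphs of $F_1^*,\dots,F_i^*$. By the proof of \cite[Theorem 5.1]{DL} and \cite[Proposition 2.1]{DL}, it has the following description, which the reader may take as the definition: $(L,y)\in\A_i$ if and only if there are $T\in\L_+(S,K)$ and $L_1,\dots,L_i\in\L(X,Y)$ with
\begin{equation}\label{eq:Ai}
\sum_{j=1}^iL_j=L,\qquad y\notin\sum_{j=1}^i(L_j-F_j)(\dom F_j)-\inte K.
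\end{equation}

\textit{Affine Minorants.} Let $\Aff(X)$ be the space of continuous affine real functions on $X$. For a proper function $h$ put $\mi(h):=\{a\in\Aff(X):a\le h\}$. This is the image of $\epi h^*$ under $(x^*,r)\mapsto x^*-r$.

\begin{lemma}\label{lem:sum}
Let $h_1,h_2$ be proper convex functions on $X$. Then $\mi(h_1+h_2)=\mi(h_1)+\mi(h_2)$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $h_1$ is continuous at a point of $\dom h_2$;
\item[\rm(ii)] $h_1$ and $h_2$ have the same domain, and it is finite-dimensional.
\end{itemize}
\end{lemma}

\begin{proof}
Case (i) is the Moreau--Rockafellar formula \cite[Theorem 2.8.7]{Zal}. In case (ii), let $V$ be the affine hull of the domain and let $a\in\mi(h_1+h_2)$. The restrictions $h_j|_V$ are continuous on the relative interior of the domain. By (i), $a|_V=a_1+a_2$ with $a_j$ affine and $a_j\le h_j$ on $V$. Extend $a_1$ to an element of $\Aff(X)$, and extend $a_2$ as $a-a_1$. The reverse inclusion is trivial.
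\end{proof}

For $\mu\in K^+\setminus\{0\}$ define
\begin{align*}
\E(\mu)&:=\mi(\mu F+i_A),&
\D_2(\mu)&:=\mi(\mu F)+\bigcup_{\lambda\in S^+}\mi(i_C+\lambda G),\\
\D_1(\mu)&:=\bigcup_{\lambda\in S^+}\mi(\mu F+i_C+\lambda G),&
\D_3(\mu)&:=\mi(\mu F)+\mi(i_C)+\bigcup_{\lambda\in S^+}\mi(\lambda G).
\end{align*}
Then $\D_3(\mu)\subset\D_2(\mu)\subset\D_1(\mu)\subset\E(\mu)$, and each of these sets is stable under subtraction of nonnegative constants. Moreover,
\begin{equation}\label{eq:super}
\D_i(t\mu)=t\D_i(\mu)\quad(t>0),\qquad \D_i(\mu)+\D_i(\nu)\subset\D_i(\mu+\nu),
\end{equation}
and the same relations hold for $\E$.

The next statement rests on the customary use of rank-one multipliers, as in \cite{DL,DLsect}.

\begin{proposition}\label{prop:scal}
Let $(L,y)\in\L(X,Y)\times Y$ and $H:=L-y$. Then
\begin{align*}
(L,y)\in\epi(F+I_A)^*&\iff \mu H\in\E(\mu)\text{ for some }\mu\in B,\\
(L,y)\in\A_i&\iff \mu H\in\D_i(\mu)\text{ for some }\mu\in B.
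\end{align*}
\end{proposition}

\begin{proof}
The set avoided by $y$ in \eqref{eq:Ai} is open and convex, and is stable under subtraction of elements of $K$. By separation, $y$ lies outside it if and only if
\begin{equation}\label{eq:sep}
\sum_{j=1}^i(\mu F_j)^*(\mu L_j)\le\mu(y)\quad\text{for some }\mu\in B.
\end{equation}
The same argument applied to \eqref{eq:epi} gives the first equivalence.

If \eqref{eq:Ai} holds, then \eqref{eq:sep} gives $\mu H\in\sum_j\mi(\mu F_j)$. This sum lies in $\D_i(\mu)$ because $\mu T\in S^+$. Conversely, let $\mu H\in\D_i(\mu)$ with multiplier $\lambda$, and take $T:=\lambda(\cdot)k_0$. Then $\mu H=\sum_j(x_j^*-r_j)$ with $x_j^*-r_j\le\mu F_j$. Put $L_j:=x_j^*(\cdot)k_0$ for $j\ge2$ and $L_1:=L-\sum_{j\ge2}L_j$. We have $\mu L_j=x_j^*$ for all $j$ and $\sum_jr_j=\mu(y)$, so \eqref{eq:sep} holds.
\end{proof}

\section{Supporting Weights and Basic Lemmas}

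\subsection{Tight Affine Mappings and Supporting Weights}

For $L\in\L(X,Y)$ and $\mu\in B$ consider the problems
\[
({\rm VP}^L)\quad\winf\{F(x)-L(x):x\in A\},\qquad\qquad
({\rm P}^{\mu,L})\quad\inf_{x\in A}\mu(F-L)(x).
\]
Let $({\rm D}_i^{\mu,L})$ be the dual $({\rm D}_i)$ for $f=\mu(F-L)$. Scalar \emph{strong duality} means equality of the two values together with dual attainment.

\begin{definition}
For a continuous affine mapping $H\colon X\to Y$ put
\[
W(H):=\{\mu\in B:\mu H\in\E(\mu)\}=\{\mu\in B:\mu(F-H)\ge0\text{ on }A_0\}.
\]
We call $H$ \emph{tight} if $\inf_{x\in A_0}\varphi(F(x)-H(x))=0$. The elements of $W(H)$ are then called \emph{supporting weights}.
\end{definition}

The set $W(H)$ is compact and convex. By \eqref{eq:epi} and Proposition \ref{prop:scal},
\begin{equation}\label{eq:W}
W(H)\ne\emptyset\iff\varphi(F-H)\ge0\text{ on }A_0.
\end{equation}
By \eqref{eq:winf}, $H=L+y$ is tight exactly when $y\in\winf({\rm VP}^L)$. In that case $W(H)$ consists of the normalized inner normals of $\cl[(F-L)(A_0)+K]$ at $y$, and $({\rm P}^{\mu,L})$ has the value $\mu(y)$ for each $\mu\in W(H)$. For such $H$ and $\mu$ we therefore have
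\begin{equation}\label{eq:sd}
\mu H\in\D_i(\mu)\iff\text{strong duality holds for }({\rm P}^{\mu,L})\text{--}({\rm D}_i^{\mu,L}).
\end{equation}

\begin{proposition}\label{prop:tight}
The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $({\bf a}_i)$ holds;
\item[\rm(ii)] whenever $W(H)\ne\emptyset$, there is $\mu\in W(H)$ with $\mu H\in\D_i(\mu)$;
\item[\rm(iii)] whenever $H$ is tight, there is $\mu\in W(H)$ with $\mu H\in\D_i(\mu)$.
\end{itemize}
\end{proposition}

\begin{proof}
Proposition \ref{prop:scal} gives (i)$\Leftrightarrow$(ii), and \eqref{eq:W} gives (ii)$\Rightarrow$(iii). Assume (iii) and let $W(H)\ne\emptyset$. Then $c:=\inf_{A_0}\varphi(F-H)\in[0,\infty)$, and $H+ck_0$ is tight. So $\mu H+c\in\D_i(\mu)$ for some $\mu\in B$, and hence $\mu H\in\D_i(\mu)\subset\E(\mu)$.
\end{proof}

Proposition \ref{prop:tight} yields one unspecified weight in each set $W(H)$, and this weight may depend on how $A$ is described by $C$ and $G$. The basic lemmas allow us to name the weights in advance.

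\subsection{Basic Lemmas}

The first lemma uses the following condition, which involves neither $G$ nor $S$ except through $A$.
\begin{itemize}
\item[$(R)$] Either $\dim\aff A_0<\infty$, or $\dim Y<\infty$ and $\varphi\circ F$ is finite and bounded above on a neighbourhood of some point of $A$.
\end{itemize}
The boundedness requirement is met if $F$ is continuous at a point of $A$.

\begin{lemma}[Basic lemma 1]\label{lem:B1}
Assume $(R)$ and let $H$ be tight.
\begin{itemize}
\item[\rm(i)] Let $\mu=\sum_{j=1}^pt_j\mu_j\in W(H)$, where $t_j>0$ and $\mu_j\in B$. Then there are tight mappings $H_j$ with $\mu_j\in W(H_j)$ and $\mu H=\sum_jt_j\,\mu_jH_j$.
\item[\rm(ii)] $W(H)$ contains a convex combination of finitely many extreme points of $B$.
\end{itemize}
\end{lemma}

\begin{proof} See Appendix A. \end{proof}

For the second lemma, let $\Gamma\ne\{0\}$ be a closed pointed convex cone in a finite-dimensional space, let $\Gamma_*:=\Gamma\setminus\{0\}$, and let $U$ be a finite-dimensional vector space. A mapping $E\colon\Gamma_*\rightrightarrows U$ is \emph{additive} if
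\[
E(t\nu)=tE(\nu),\qquad E(\nu+\nu')=E(\nu)+E(\nu')\qquad(t>0,\ \nu,\nu'\in\Gamma_*).
\]
Its graph and its values are then convex. A linear map $s\colon\lin\Gamma\to U$ \emph{meets} $E$ if $s(\nu)\in E(\nu)$ for some $\nu\in\Gamma_*$.

\begin{lemma}[Basic lemma 2]\label{lem:B2}
Let $D,E\colon\Gamma_*\rightrightarrows U$ be additive, with $\emptyset\ne D(\nu)\subset E(\nu)$ for all $\nu$, and let $\gph E$ be closed in $\Gamma_*\times U$. Suppose that every linear map that meets $E$ also meets $D$. Then, for every linear $s\colon\lin\Gamma\to U$,
\[
s(\mu)\in D(\mu)\quad\text{for all }\mu\in\ri\{\nu\in\Gamma_*:s(\nu)\in E(\nu)\}.
\]
\end{lemma}

\begin{proof} See Appendix B. \end{proof}

We also need a finite-dimensional form of R{\aa}dstr\"om's cancellation law in which the convex set need not be closed. The proof is a familiar lexicographic argument.

\begin{lemma}\label{lem:cancel}
Let $Q\subset\RR^n$ be nonempty and compact, and let $M\subset\RR^n$ be convex. If $Q\subset Q+M$, then $0\in M$.
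\end{lemma}

\begin{proof}
The set $M$ is nonempty. We use induction on $\dim\lin M$, the case of dimension $0$ being clear. Suppose $0\notin M$. Proper separation gives a linear functional $w$ that is nonnegative and not identically zero on $M$. Let $Q'$ be the set of minimizers of $w$ on $Q$, and let $M':=M\cap\ker w$. If $q\in Q'$ and $q=q'+m$ with $q'\in Q$, $m\in M$, then $q'\in Q'$ and $m\in M'$. Thus $Q'\subset Q'+M'$. Since $\dim\lin M'<\dim\lin M$, we get $0\in M'$, a contradiction.
\end{proof}

\section{Characterizations of the Representations of $\epi(F+I_A)^*$}

\subsection{Conditions on Supporting Weights}

For $\Lambda\subset B$ and $i\in\{1,2,3\}$ consider the following conditions. The second is used only when $\dim Y<\infty$.
\begin{description}
\item[$Q_i(\Lambda)$:] Strong duality holds for $({\rm P}^{\mu,L})$--$({\rm D}_i^{\mu,L})$ whenever $L\in\L(X,Y)$, $y\in Y\cap\winf({\rm VP}^L)$ and $\mu\in\Lambda\cap W(L+y)$.
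\item[$Q_i^{\rm ri}$:] Strong duality holds for $({\rm P}^{\mu,L})$--$({\rm D}_i^{\mu,L})$ whenever $L\in\L(X,Y)$, $y\in Y\cap\winf({\rm VP}^L)$ and $\mu\in\ri W(L+y)$.
\end{description}
The scalar problems to be tested are determined by $F$, $K$ and the feasible set $A$. They do not depend on the description of $A$.

\begin{theorem}[Characterization of the representations]\label{thm:main}
Let $i\in\{1,2,3\}$.
\begin{itemize}
\item[\bf(a)] In all cases, $\ Q_i(B)\Longrightarrow({\bf a}_i)\Longrightarrow Q_i(\exp B)$.
\item[\bf(b)] Assume $(R)$. Then $Q_i(\ext B)$ implies $({\bf a}_i)$, and for $\dim Y<\infty$ it implies $Q_i(B)$. If moreover $\ext B=\exp B$, then
\[
\epi(F+I_A)^*=\A_i\iff Q_i(\ext B).
\]
\item[\bf(c)] If $X$ and $Y$ are finite-dimensional, then, with no further assumption on $K$,
\[
\epi(F+I_A)^*=\A_i\iff Q_i^{\rm ri}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use \eqref{eq:sd} and Proposition \ref{prop:tight} throughout.

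{\bf(a)} The first implication holds because $W(H)\ne\emptyset$ for tight $H$. Now assume $({\bf a}_i)$. Let $H$ be tight and let $\mu\in W(H)$ be exposed by $k\in K$. For $\nu\in B\setminus\{\mu\}$,
\[
\inf_{A_0}\nu(F-H-k)\le\inf_{A_0}\varphi(F-H)-\nu(k)=-\nu(k)<0.
\]
Since $\mu(H+k)=\mu H$, it follows that $W(H+k)=\{\mu\}$. Hence $\mu H=\mu(H+k)\in\D_i(\mu)$.

{\bf(b)} Assume $Q_i(\ext B)$ and let $H$ be tight. Let $\mu=\sum_jt_j\mu_j\in W(H)$ be a finite convex combination of extreme weights, with $t_j>0$. Take $H_j$ as in Lemma \ref{lem:B1}(i). Then $\mu_jH_j\in\D_i(\mu_j)$ for each $j$, so \eqref{eq:super} gives
\[
\mu H=\sum_jt_j\,\mu_jH_j\in\D_i(\mu).
\]
At least one such $\mu$ exists by Lemma \ref{lem:B1}(ii), and $({\bf a}_i)$ follows. If $\dim Y<\infty$, every $\mu\in W(H)$ has this form by Minkowski's theorem, and $Q_i(B)$ follows. The equivalence is now a consequence of (a).

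{\bf(c)} For tight $H$ the set $\ri W(H)$ is nonempty, so $Q_i^{\rm ri}$ implies $({\bf a}_i)$.

Conversely, assume $({\bf a}_i)$. We check the hypotheses of Lemma \ref{lem:B2} for $\Gamma=K^+$, $U=\Aff(X)$, $D=\D_i$ and $E=\E$. The cone $K^+$ is pointed because $\inte K\ne\emptyset$. The graph of $\E$ is closed in $\Gamma_*\times U$, as it is defined by the inequalities $a(x)\le\nu(F(x))$, $x\in A_0$. A proper convex function on a finite-dimensional space has an affine minorant, so $\D_i(\nu)\supset\mi(\nu F)\ne\emptyset$. Lemma \ref{lem:sum}(ii) gives
\begin{align*}
\E(\mu+\nu)&=\E(\mu)+\E(\nu),\\
\mi((\mu+\nu)F)&=\mi(\mu F)+\mi(\nu F),\\
\mi((\mu+\nu)F+i_C+\lambda G)&=\mi(\mu F+i_C+\lambda G)+\mi(\nu F+i_C+0G).
\end{align*}
In the last line both functions on the right have the domain $C\cap\dom F\cap\dom G$. Together with \eqref{eq:super}, these identities show that $\E$ and $\D_i$ are additive.

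The linear maps $\lin K^+\to\Aff(X)$ are exactly the maps $\nu\mapsto\nu H$ with $H\colon X\to Y$ affine. So Proposition \ref{prop:tight}(ii) says that every linear map that meets $\E$ also meets $\D_i$.

Finally, $\{\nu\in\Gamma_*:\nu H\in\E(\nu)\}$ is the set of positive multiples of elements of $W(H)$. Its relative interior contains $\ri W(H)$ \cite[Corollary 6.8.1]{Rock}. Lemma \ref{lem:B2} now gives $\mu H\in\D_i(\mu)$ for all $\mu\in\ri W(H)$, which is $Q_i^{\rm ri}$.
\end{proof}

\begin{remark}\label{rem:compare}
Part (a) contains \cite[Theorem 4.1]{DL}. Indeed, under $(C_1)$ the scalar Lagrange multiplier theorem gives $\E(\mu)=\D_1(\mu)$ for all $\mu\in B$. By Lemma \ref{lem:sum}(i), $(C_2)$ gives $\D_1(\mu)=\D_2(\mu)$ and $(C_3)$ gives $\D_2(\mu)=\D_3(\mu)$.

The same reasoning covers every condition that ensures $\E(\mu)=\D_i(\mu)$ for all $\mu\in B$. One example is a scalar closedness condition from \cite{Bot} imposed on every $\mu F$. Another, for $i=1$, is the boundedness condition of \cite[Theorem 3.1]{DLpert} for the Lagrange perturbation. Composed with $\mu$, it becomes the scalar condition of \cite[Theorem 2.7.1(i)]{Zal}. Example \ref{ex:gap} shows that no condition of this kind is necessary.

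The implication $Q_i(B)\Rightarrow({\bf a}_i)$ is the routine part of the theorem. Its substance lies in the necessity statements and in the reduction to extreme weights.
\end{remark}

\begin{remark}
The equality $\ext B=\exp B$ holds for polyhedral cones and for Lorentz cones. It holds for the positive semidefinite cone with $k_0=I$, where $vv^{\top}$ is exposed by $I-vv^{\top}$. It also holds for the nonnegative cone of $C(\Theta)$ with $\Theta$ compact metric and $k_0=1$, where the Dirac measure at $\theta$ is exposed by the distance to $\theta$. Thus, for $\dim X<\infty$, part (b) settles problems with a continuum of objectives as well.
\end{remark}

For finitely many objectives the criterion reads as follows.

\begin{corollary}[Multiobjective problems]\label{cor:multi}
Let $Y=\RR^m$, $K=\RR^m_+$ and $F=(f_1,\dots,f_m)$, with all $f_j=+\infty$ outside $\dom F$. Assume that $\dim X<\infty$ or that $F$ is continuous at a point of $A$. Then $({\bf a}_i)$ is equivalent to the following statement.
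\begin{quote}
For every $j$ and $x^*\in X^*$, strong duality holds between $\inf_A(f_j-x^*)$ and its dual $({\rm D}_i)$, provided that this problem has a finite value and a minimizing sequence in $A_0$ along which each $f_l$, $l\ne j$, is majorized by a continuous affine function.
\end{quote}
In particular, if $f_1,\dots,f_m$ are bounded above on $A_0$, then $({\bf a}_i)$ holds for $F$ if and only if it holds for each of the scalar objectives $f_1,\dots,f_m$.
\end{corollary}

\begin{proof}
Take $k_0=(1,\dots,1)$, so that $\ext B=\exp B=\{e_1,\dots,e_m\}$. Let $H=(a_1,\dots,a_m)$ be tight with $e_j\in W(H)$. Then $a_j\le f_j$ on $A_0$, and there are $x_n\in A_0$ with $f_l(x_n)\le a_l(x_n)+1/n$ for all $l$. So the proviso holds for the linear part $x^*$ of $a_j$.

Conversely, suppose the proviso holds with value $v$ and majorants $a_l$, $l\ne j$. Put $a_j:=x^*+v$. Then $H=(a_1,\dots,a_m)$ is tight and $e_j\in W(H)$. Thus the statement is $Q_i(\ext B)$, and Theorem \ref{thm:main}(b) applies. If all $f_l$ are bounded above on $A_0$, the statement reduces to $\E(e_j)=\D_i(e_j)$ for all $j$.
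\end{proof}

\subsection{Conditions on the Constraints Alone}

For $x\in A$ let $N_A(x)$ and $N_C(x)$ be the normal cones, and let $S^+_x:=\{\lambda\in S^+:\lambda G(x)=0\}$. Define the convex cones
\[
\N_1(x)=\N_2(x):=\bigcup_{\lambda\in S_x^+}\partial(i_C+\lambda G)(x),\qquad
\N_3(x):=N_C(x)+\bigcup_{\lambda\in S_x^+}\partial(\lambda G)(x).
\]
They satisfy $\N_3(x)\subset\N_1(x)\subset N_A(x)$. Consider the basic constraint qualification
\[
({\rm BCQ}_i)\qquad N_A(x)=\N_i(x)\quad\text{for all }x\in A.
\]
Conditions of this type are known to characterize total duality for scalar problems \cite{BGWa,BGWb}. In the next theorem, necessity is deduced from a single vector objective.

\begin{theorem}\label{thm:bcq}
Let $F$ be continuous at every point of $A$, and let $i\in\{1,2,3\}$.
\begin{itemize}
\item[\bf(a)] Suppose that $\dim X<\infty$, or that $F$ has a G\^ateaux derivative $F'(x)\in\L(X,Y)$ at every $x\in A$. Then $({\bf a}_i)$ implies $({\rm BCQ}_i)$.
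\item[\bf(b)] Suppose that $A$ is weakly compact, or that $X$ is a reflexive Banach space, $A$ is closed and $\varphi(F(x))/\|x\|\to\infty$ as $\|x\|\to\infty$ in $A$. Then $({\rm BCQ}_i)$ implies $Q_i(B)$, and hence $({\bf a}_i)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sum}(i), $\E(\mu)=\mi(\mu F)+\mi(i_A)$ and $\D_1(\mu)=\D_2(\mu)$. Let $x\in A$, and let $a\in\Aff(X)$ have linear part $a'$ and satisfy $a(x)=\mu F(x)$. Suppose $a$ is written as a sum of minorants according to these formulas or the definition of $\D_3(\mu)$. Since $\lambda G(x)\le0$, every minorant must be exact at $x$, and $\lambda G(x)=0$. Therefore
\begin{equation}\label{eq:local}
a\in\E(\mu)\iff a'\in\partial(\mu F)(x)+N_A(x),\qquad
a\in\D_i(\mu)\iff a'\in\partial(\mu F)(x)+\N_i(x).
\end{equation}

{\bf(a)} Let $x\in A$ and $u^*\in N_A(x)$. In the differentiable case put
\[
H:=F(x)+F'(x)(\cdot-x)+u^*(\cdot-x)k_0.
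\]
Since $\partial(\mu F)(x)=\{\mu F'(x)\}$, \eqref{eq:local} gives $W(H)=B$. Proposition \ref{prop:tight} and \eqref{eq:local} then give $u^*\in\N_i(x)$.

Now let $\dim X<\infty$. The function $g:=\varphi(F-F(x))$, extended by $+\infty$ outside $\dom F$, is convex and continuous at $x$. So $Q:=\partial g(x)$ is nonempty and compact. It contains $\partial(\mu F)(x)$ for every $\mu\in B$, because $g\ge\mu F-\mu F(x)$ with equality at $x$. For $q\in Q$ put $H_q:=F(x)+(q+u^*)(\cdot-x)k_0$. Then
\[
\varphi(F-H_q)=g-(q+u^*)(\cdot-x)\ge0\quad\text{on }A,
\]
so $W(H_q)\ne\emptyset$ by \eqref{eq:W}. By Proposition \ref{prop:tight} and \eqref{eq:local}, $q+u^*\in Q+\N_i(x)$. Thus $Q\subset Q+(\N_i(x)-u^*)$, and Lemma \ref{lem:cancel} gives $u^*\in\N_i(x)$.

{\bf(b)} Let $H$ be tight. The function $\varphi(F-H)$ is convex and continuous on the closed convex set $A$, hence weakly lower semicontinuous there. In the second case it is also coercive on $A$, because $\varphi(F-H)\ge\varphi(F)-\varphi(H)$ and $\varphi(H)$ grows at most linearly. So its infimum $0$ is attained at some $x\in A$. Every $\mu\in W(H)$ then satisfies $\mu H(x)=\mu F(x)$. By \eqref{eq:local} and $({\rm BCQ}_i)$, $\mu H\in\D_i(\mu)$.
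\end{proof}

\section{Vector Farkas Lemmas, Lagrange and Fenchel-Lagrange Duality}

With $U\uplus V:=\wsup(U+V)$, the dual problems of $({\rm VP}^L)$ in \cite{DL} are
\begin{align*}
({\rm VD}_1^L)\quad&\wsup\ \bigcup_{T}-(F+I_C+T\circ G)^*(L),\\
({\rm VD}_2^L)\quad&\wsup\ \bigcup_{L',T}-[F^*(L+L')\uplus(I_C+T\circ G)^*(-L')],\\
({\rm VD}_3^L)\quad&\wsup\bigcup_{L',L'',T}-[F^*(L+L')\uplus I_C^*(L'')\uplus(T\circ G)^*(-L'-L'')],
\end{align*}
where $L',L''\in\L(X,Y)$ and $T\in\L_+(S,K)$. Recall that $\wmax M:=M\cap\wsup M$. The stable Farkas lemma and stable strong duality are the following statements.
\begin{itemize}
\item[$({\bf b}_i)$] For all $(L,y)$, one has $F(x)-L(x)+y\notin-\inte K$ for every $x\in A$ if and only if \eqref{eq:Ai} holds for some $T\in\L_+(S,K)$ and $L_1,\dots,L_i\in\L(X,Y)$.
\item[$({\bf c}_i)$] $\winf({\rm VP}^L)=\wmax({\rm VD}_i^L)$ for all $L\in\L(X,Y)$.
\end{itemize}
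By \cite[Theorems 5.1 and 6.1]{DL}, $({\bf a}_i)\Leftrightarrow({\bf b}_i)\Leftrightarrow({\bf c}_i)$. The sufficient conditions of \cite[Corollaries 5.2 and 6.1]{DL} can therefore be replaced as follows.

\begin{corollary}[Stable Farkas lemmas and stable strong duality]
Condition $Q_i(B)$ always implies $({\bf b}_i)$ and $({\bf c}_i)$. Moreover, each of $({\bf b}_i)$ and $({\bf c}_i)$ is equivalent
\begin{itemize}
\item[\rm(i)] to $Q_i^{\rm ri}$, if $X$ and $Y$ are finite-dimensional;
\item[\rm(ii)] to $Q_i(\ext B)$, if $(R)$ holds and $\ext B=\exp B$;
\item[\rm(iii)] to $({\rm BCQ}_i)$, under the hypotheses of both parts of Theorem \ref{thm:bcq}.
\end{itemize}
\end{corollary}

\begin{proof}
Combine the equivalences just quoted with Theorems \ref{thm:main} and \ref{thm:bcq}.
\end{proof}

\begin{corollary}[Independence of the objective]
Let $\dim X<\infty$ and let $A$ be compact. If $({\bf c}_i)$ holds for one triple $(Y,K,F)$ with $F$ $K$-convex and continuous at every point of $A$, then it holds for every such triple.
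\end{corollary}

\begin{proof}
For each such triple $({\bf c}_i)$ is equivalent to $({\rm BCQ}_i)$, which does not involve $Y$, $K$ or $F$.
\end{proof}

\section{Examples and Sharpness of the Results}

The first example shows that the restriction to supporting weights is essential.

\begin{example}\label{ex:gap}
Let $X=C=Y=\RR^2$, $K=\RR^2_+$, $k_0=(1,1)$, $Z=\RR$ and $S=\RR_+$. Put
\[
F(x):=(x_2,\ x_1^2+x_2^2),\qquad g_s(x):=2s-s^2x_1-x_2,\qquad G(x):=\max_{0\le s\le1}s\,g_s(x).
\]
Then $A=\{x:\max_{0\le s\le1}g_s(x)\le0\}$ and $G(C)+S=[0,\infty)$. In particular $(C_1)$ fails, and $0$ is not even in the relative interior of $G(C)+S$.

We have $\max_sg_s(0,3)<0$. Hence, for $x\in A$, the cone $N_A(x)$ is generated by the gradients $\nabla g_s$ with $g_s(x)=0$. The index $s=0$ is never active, since $x_2\ge2s-s^2x_1>0$ for small $s>0$. For an active $s>0$ we have $s\nabla g_s\in\partial G(x)$. So $({\rm BCQ}_i)$ holds for all $i$. Since $\varphi(F(x))\ge\|x\|^2$, Theorem \ref{thm:bcq}(b) shows that \emph{$Q_i(B)$, $({\bf a}_i)$, $({\bf b}_i)$ and $({\bf c}_i)$ hold for $i=1,2,3$.}

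Now take $\mu=(1,0)$ and $L=0$. The value of $({\rm P}^{\mu,0})$ is $0$, because $x_2>0$ on $A$ and $(t,1/t)\in A$ for $t>0$. For $r,t>0$,
\[
0\le G(t,-r)\le\max_{s\ge0}\,[(2+r)s-ts^3]\le(2+r)^{3/2}t^{-1/2}.
\]
Letting $t\to\infty$ and then $r\to\infty$, we get $\inf_x[x_2+\lambda G(x)]=-\infty$ for every $\lambda\ge0$. So all three scalar duals of $({\rm P}^{\mu,0})$ have the value $-\infty$.
\end{example}

Next we show that, among finite-dimensional cones, the equivalence in Theorem \ref{thm:main}(b) holds for all data only if $\ext B=\exp B$.

\begin{proposition}\label{prop:sharp}
Let $\dim Y<\infty$ and $\mu_0\in\ext B\setminus\exp B$. There is a problem {\rm(VP)} with $X=C=\RR^2$, $Z=\RR$, $S=\RR_+$ and $G$ linear such that, for $i=1,2,3$, $({\bf a}_i)$ holds and $Q_i(\{\mu_0\})$ fails.
\end{proposition}

\begin{proof}
Fix a norm on $Y^*$. We first find $k_j\in K$, $j\ge1$, with
\begin{equation}\label{eq:kj}
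\mu_0(k_j)\le2^{-j},\qquad \nu(k_j)\ge\|\nu-\mu_0\|\quad(\nu\in B).
\end{equation}
This is the usual envelope property of extreme points. The set $P:=\co\{(\nu,\|\nu-\mu_0\|):\nu\in B\}$ is compact. Since $\mu_0$ is extreme, the only point of $P$ over $\mu_0$ is $(\mu_0,0)$. Strict separation gives $y\in Y$ and $\beta,\gamma\in\RR$ with
\[
\nu(y)+\beta t<\gamma<\mu_0(y)+\beta2^{-j}\qquad\text{for all }(\nu,t)\in P.
\]
The choice $(\nu,t)=(\mu_0,0)$ shows that $\beta>0$. Then $k_j:=(\gamma k_0-y)/\beta$ satisfies \eqref{eq:kj}, and so it belongs to $K$.

Let $\Omega:=\{x:x_1\ge x_2^2\}$ and $G(x):=x_1$. Define
\[
F(x):=\sum_{j\ge1}\max\{|x_2|-jx_1,\,0\}\,k_j\quad(x\in\Omega),\qquad F(x):=+\infty_Y\quad(x\notin\Omega).
\]
At each point of $\Omega$ only finitely many terms are nonzero, and $F$ is $K$-convex. Since $A_0=\{0\}$ and $F(0)=0$, we have $\E(\nu)=\{a:a(0)\le0\}$ and $W(H)=\{\nu\in B:\nu(H(0))\le0\}$.

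Let $\nu\in B$ with $\delta:=\|\nu-\mu_0\|>0$. For every $N\ge1$, \eqref{eq:kj} gives
\[
\nu F(x)\ge\delta N|x_2|-\tfrac12\delta N(N+1)x_1\qquad(x\in\Omega).
\]
Given $a\in\E(\nu)$, choose first $N$ and then $\lambda\ge0$ large enough to obtain $a-\lambda G\le\nu F$. As $G$ is linear, this shows that $\D_3(\nu)=\E(\nu)$ for all $\nu\in B\setminus\{\mu_0\}$.

We claim that $W(H)\ne\{\mu_0\}$ for every $H$. Since $\mu_0$ is not exposed, $B$ is not a singleton, so $\mu_0$ is a limit of other weights. If $W(H)=\{\mu_0\}$, then $\nu(H(0))>0$ for $\nu\ne\mu_0$, and $\mu_0(H(0))=0$ by continuity. So $H(0)$ would expose $\mu_0$, which proves the claim. Proposition \ref{prop:tight} now gives $({\bf a}_i)$ for all $i$.

Finally, $H(x):=2x_2k_0$ is tight and $\mu_0\in W(H)$. By \eqref{eq:kj}, $\mu_0F\le|x_2|$ on $\Omega$. For any $\lambda\ge0$ and small $t>0$,
\[
(\mu_0F+\lambda G-\mu_0H)(t^2,t)\le\lambda t^2-t<0.
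\]
Thus $\mu_0H\notin\D_1(\mu_0)$, and $Q_i(\{\mu_0\})$ fails for all $i$.
\end{proof}

The last example shows that $(R)$ cannot be omitted from Theorem \ref{thm:main}(b).

\begin{example}
Let $\xi$ be a discontinuous linear functional on a Banach space $X_1$. Take $X=C=\RR\times X_1$, $K=\RR^2_+$, $k_0=(1,1)$, $S=\RR_+$, $F(t,x):=(\xi(x),-\xi(x))$ and $G(t,x):=t^2$. Then $\E(\mu)=\emptyset$ for every weight other than $\bar\mu=(\frac12,\frac12)$, so $Q_i(\ext B)$ holds vacuously. For $H(t,x):=tk_0$ we have $W(H)=\{\bar\mu\}$. But no $\lambda$ satisfies $t\le\lambda t^2$ for all $t$, so $\bar\mu H\notin\D_1(\bar\mu)$. Hence $({\bf a}_i)$ fails for all $i$.
\end{example}

\appendix

\section{Proof of Basic Lemma 1 (Lemma \ref{lem:B1})}

Condition $(R)$ implies
\begin{equation}\label{eq:add}
\E(\mu+\nu)=\E(\mu)+\E(\nu)\qquad(\mu,\nu\in K^+\setminus\{0\}).
\end{equation}
If $A_0$ is finite-dimensional, this is Lemma \ref{lem:sum}(ii). Otherwise the convex function $\mu F$ is bounded above near a point of $A$, hence continuous there. Lemma \ref{lem:sum}(i) then gives $\E(\mu+\nu)=\mi(\mu F)+\E(\nu)\subset\E(\mu)+\E(\nu)$. The reverse inclusion always holds.

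\medskip
$\bullet$ \textit{Proof of} (i). By \eqref{eq:add}, $\mu H=\sum_jt_ja_j$ with $a_j\in\E(\mu_j)$. Note that $\sum_jt_j=1$. Choose $x_n\in A_0$ with $\varepsilon_n:=\varphi(F(x_n)-H(x_n))\to0$. Then $0\le\mu(F-H)(x_n)\le\varepsilon_n$.

The numbers $\mu_j(F-H)(x_n)$ are at most $\varepsilon_n$, and their mean with weights $t_j$ is nonnegative. So each of them tends to $0$. The numbers $(\mu_jF-a_j)(x_n)$ are nonnegative and have the same mean, so each of them tends to $0$ as well. Consequently $(a_j-\mu_jH)(x_n)\to0$.

Put $H_j:=H+(a_j-\mu_jH)(\cdot)\,k_0$. Then $\mu_jH_j=a_j$, so $\mu_j\in W(H_j)$ and $\varphi(F-H_j)\ge0$ on $A_0$. Moreover,
\[
\varphi(F(x_n)-H_j(x_n))=\varepsilon_n-(a_j-\mu_jH)(x_n)\to0.
\]
Hence $H_j$ is tight.

\medskip
$\bullet$ \textit{Proof of} (ii). For $\dim Y<\infty$ this is Minkowski's theorem. Let $n:=\dim\aff A_0<\infty$. We use a dimension count of the kind found in Dubins \cite{Dubins}. By the Krein--Milman theorem, $W(H)$ has an extreme point $\mu$. Consider the convex cone
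\[
\Gamma_\mu:=\{\nu\in K^+:\mu-\varepsilon\nu\in K^+\text{ for some }\varepsilon>0\}.
\]
We claim that $\dim\lin\Gamma_\mu\le n+2$.

Suppose that $\nu_1,\dots,\nu_{n+3}\in\Gamma_\mu$ are linearly independent. After scaling them down we may assume that $\nu_0:=\mu-\sum_{j\ge1}\nu_j\in K^+\setminus\{0\}$. By \eqref{eq:add}, $\mu H=\sum_{j\ge0}a_j$ with $a_j\in\E(\nu_j)$. The $n+3$ vectors
\[
\big((\nu_jH-a_j)|_{\aff A_0},\ \nu_j(k_0)\big),\qquad j=1,\dots,n+3,
\]
lie in a space of dimension $n+2$. So they satisfy a nontrivial linear relation, with coefficients $c_j\in(-1,1)$. Put $\mu_\pm:=\nu_0+\sum_{j\ge1}(1\pm c_j)\nu_j$. Then $\mu_\pm\in B$, and on $A_0$ we have
\[
\mu_\pm H=a_0+\sum_{j\ge1}(1\pm c_j)a_j\le\mu_\pm F.
\]
Thus $\mu_+$ and $\mu_-$ are distinct points of $W(H)$ with midpoint $\mu$. This contradiction proves the claim.

If $\nu\in K^+$ and $\nu'-\nu\in K^+$ for some $\nu'\in\Gamma_\mu$, then $\nu\in\Gamma_\mu$. It follows that $B\cap\lin\Gamma_\mu=B\cap\Gamma_\mu$ and that this set is a face of $B$. It is compact and finite-dimensional, and it contains $\mu$. By Minkowski's theorem $\mu$ is a convex combination of finitely many extreme points of this face, and these are extreme in $B$. \qed

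\section{Proof of Basic Lemma 2 (Lemma \ref{lem:B2})}

We use induction on $\dim U$, passing to smaller faces in the spirit of the facial reduction of Borwein and Wolkowicz \cite{BW}. The case $U=\{0\}$ is trivial because $D$ has nonempty values. Subtracting $s$ from $D$ and $E$ preserves the hypotheses, so we assume $s=0$. Let $M:=\{\nu\in\Gamma_*:0\in E(\nu)\}$, which we may suppose nonempty. We must show that $0\in D(\mu)$ for $\mu\in\ri M$.

Fix a linear functional $\ell$ that is positive on $\Gamma_*$. For $w\in U^*\setminus\{0\}$ put
\[
d_w(\nu):=\sup w(D(\nu)),\qquad e_w(\nu):=\sup w(E(\nu)).
\]
These functions $\Gamma_*\to(-\infty,+\infty]$ are additive and positively homogeneous. If $\bar\nu\in\ri\Gamma$ and $\nu\in\Gamma_*$, then $\bar\nu-\varepsilon\nu\in\Gamma_*$ for small $\varepsilon>0$. So if one of the two functions is finite at a point of $\ri\Gamma$, it is finite on $\Gamma_*$ and extends to a linear functional on $\lin\Gamma$.

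\medskip
$\bullet$ \textit{Step 1. We have $d_w=e_w$ on $\ri\Gamma$ for every $w$, and $\ri(\gph E)\subset\gph D$.}

Suppose that $d_w(\bar\nu)<e_w(\bar\nu)$, where $\bar\nu\in\ri\Gamma$ and $\ell(\bar\nu)=1$. Then $d_w$ is linear. Choose $b\in E(\bar\nu)$ with $\delta:=w(b)-d_w(\bar\nu)>0$, and $u\in U$ with $w(u)=1$. The linear map
\[
\sigma(\nu):=\ell(\nu)\big(b-d_w(\bar\nu)u\big)+d_w(\nu)u
\]
meets $E$, since $\sigma(\bar\nu)=b$. It does not meet $D$, since $w(\sigma(\nu))=d_w(\nu)+\delta\ell(\nu)>d_w(\nu)$ on $\Gamma_*$. This contradicts the hypothesis.

So for $\nu\in\ri\Gamma$ the convex sets $D(\nu)$ and $E(\nu)$ have the same closure, and hence the same relative interior. By \cite[Theorem 6.8]{Rock},
\[
\ri(\gph E)=\{(\nu,c):\nu\in\ri\Gamma,\ c\in\ri E(\nu)\}\subset\gph D.
\]

$\bullet$ \textit{Step 2. Choice of a supporting hyperplane.}

If the subspace $\lin\Gamma\times\{0\}$ intersects $\ri(\gph E)$, then $\ri M\times\{0\}\subset\ri(\gph E)$ by \cite[Corollary 6.5.1]{Rock}, and Step 1 completes the proof. Otherwise, by \cite[Theorem 11.2]{Rock}, some hyperplane of $\lin\Gamma\times U$ contains this subspace and has $\gph E$ on one side. That is, $e_w\le0$ on $\Gamma_*$ for some $w\in U^*\setminus\{0\}$. Then $d_w$ and $e_w$ are linear, and by Step 1 they coincide. Denote this functional by $e$.

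Fix $u\in U$ with $w(u)=1$, and put $U':=\ker w$. Let $\Gamma_D$ consist of $0$ and of those $\nu\in\Gamma_*$ for which $w$ attains its supremum $e(\nu)$ on $D(\nu)$. Define $\Gamma_E$ in the same way with $E(\nu)$. Then $\Gamma_D\subset\Gamma_E$. A linear functional attains its supremum on a Minkowski sum if and only if it does so on both summands. Hence $\Gamma_D$ and $\Gamma_E$ are faces of $\Gamma$. In particular they are closed, and $\Gamma_D=\Gamma\cap\lin\Gamma_D$.

\medskip
$\bullet$ \textit{Step 3. We have $\Gamma_D=\Gamma_E$.}

Suppose that $\bar\nu\in\Gamma_E\setminus\Gamma_D$. Choose $\bar b\in U'$ with $\bar b+e(\bar\nu)u\in E(\bar\nu)$. Let $b\in U'$ and $t>0$. Since $\bar\nu\notin\lin\Gamma_D$, there is a linear map $\sigma\colon\lin\Gamma\to U'$ with
\[
\sigma(\bar\nu)=\bar b,\qquad\sigma(\nu)=t\,\ell(\nu)\,b\quad(\nu\in\Gamma_D).
\]
The map $\sigma+e(\cdot)u$ meets $E$ at $\bar\nu$. So it meets $D$ at some $\nu_t\in\Gamma_*$, which we normalize by $\ell(\nu_t)=1$. The value of $w$ at $\sigma(\nu_t)+e(\nu_t)u\in D(\nu_t)$ is $e(\nu_t)$. Hence $\nu_t\in\Gamma_D$, and therefore
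\[
tb+e(\nu_t)u\in D(\nu_t)\subset E(\nu_t).
\]
For any $(\nu,c)\in\gph E$, additivity now gives
\[
\big(\nu+t^{-1}\nu_t,\ \ c+b+t^{-1}e(\nu_t)u\big)\in\gph E.
\]
The points $\nu_t$ lie in the compact base $\Gamma\cap\{\ell=1\}$. Letting $t\to\infty$ and using the closedness of $\gph E$, we obtain $c+b\in E(\nu)$.

Thus $E(\nu)+U'=E(\nu)$ for every $\nu\in\Gamma_*$. It follows that $w(E(\nu))=\{r\in\RR:ru\in E(\nu)\}$. This set is closed and has the supremum $e(\nu)$, so
\begin{equation}\label{eq:attain}
e(\nu)u\in E(\nu)\qquad\text{for all }\nu\in\Gamma_*.
\end{equation}

By Straszewicz's theorem \cite[Theorem 18.6]{Rock} and Minkowski's theorem, the base $\Gamma\cap\{\ell=1\}$ is the closed convex hull of its exposed points. Since $\Gamma_D$ is a closed convex cone different from $\Gamma$, some exposed point $\hat\nu$ of the base lies outside $\Gamma_D$. Let $\kappa$ be a linear functional that is nonnegative on $\Gamma$ and vanishes there exactly on $\RR_+\hat\nu$.

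By \eqref{eq:attain}, the map $\nu\mapsto(e(\nu)+\kappa(\nu))u$ meets $E$ at $\hat\nu$. So it meets $D$ at some $\nu\in\Gamma_*$. As $w\le e(\nu)$ on $D(\nu)$, we must have $\kappa(\nu)=0$ and $\nu\in\Gamma_D$. Then $\nu$ is a positive multiple of $\hat\nu$, so $\hat\nu\in\Gamma_D$. This is a contradiction.

\medskip
$\bullet$ \textit{Step 4. The induction step.}

Let $\Gamma':=\Gamma_E\cap\ker e$. This is a closed pointed convex cone. Since $e\le0$ on $\Gamma$,
\[
\Gamma'_*=\{\nu\in\Gamma_*:E(\nu)\cap U'\ne\emptyset\}\supset M.
\]
For $\nu\in\Gamma'_*$ put $D'(\nu):=D(\nu)\cap U'$ and $E'(\nu):=E(\nu)\cap U'$. By Step 3, $D'(\nu)\ne\emptyset$. Both mappings are additive, because $w\le0$ on all values of $E$. The graph of $E'$ is closed in $\Gamma'_*\times U'$.

Let a linear map $\lin\Gamma'\to U'$ meet $E'$, and extend it to a linear map $\lin\Gamma\to U'$. The extension meets $E$, so it meets $D$ at some $\nu\in\Gamma_*$. Then $D(\nu)\cap U'\ne\emptyset$, which forces $\nu\in\Gamma'_*$. Hence the original map meets $D'$.

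All hypotheses of the lemma therefore hold for $(\Gamma',U',D',E')$. Moreover $\dim U'<\dim U$ and $\{\nu\in\Gamma'_*:0\in E'(\nu)\}=M$. By induction, $0\in D'(\mu)\subset D(\mu)$ for all $\mu\in\ri M$. \qed

\end{document}
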